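# Two Regularization Weights Are Free: Near-Optimal Oracle Complexity of Nonconvex Solution Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized learning problem is usually solved for many values of its regularization weights, so that one value can be selected afterwards. We determine the cost of solving it for all values at once. The objective is a Lipschitz function, possibly nonsmooth and nonconvex, plus a convex regularizer that depends affinely on $p$ weights. After its last query, the algorithm must be able to report a proximal Goldstein stationary point for every weight vector in a box. For one weight vector, the optimal number of stochastic gradient queries is $\Theta(\delta^{-1}\varepsilon^{-3})$, where $\delta$ is the Goldstein radius and $\varepsilon$ is the tolerance. We prove that the whole box costs $\widetilde\Theta\big((\delta\varepsilon)^{-\max\{1,p/2\}}\varepsilon^{-2}\big)$ queries. Thus, up to logarithmic factors, a two-weight family such as the elastic net is no more expensive than a single problem, while a third weight has a polynomial price. The algorithm moves the weights along a martingale, so that the warm starts along a trajectory share one descent budget. The threshold $p=2$ corresponds to the recurrence of planar random walks. Zeroth-order and smooth versions are also given.

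## 1 Introduction

**Table 1.** Oracle complexity of finding $(\gamma,\delta,\varepsilon)$-PGSPs (Definition 3.4). Only the dependence on $d$, $\delta$, and $\varepsilon$ is shown.

| Reference | Weights solved | Oracle | Complexity |
|---|---|---|---|
| Li et al. (2026) | one vector | first-order | $O(\delta^{-1}\varepsilon^{-3})$ |
| Li et al. (2026) | one vector | zeroth-order | $O(d\delta^{-1}\varepsilon^{-3})$ |
| **Theorem 4.7** | all, $p\le2$ | first-order | $\widetilde O(\delta^{-1}\varepsilon^{-3})$ |
| **Theorem 4.7** | all, $p\ge3$ | first-order | $\widetilde O((\delta\varepsilon)^{-p/2}\varepsilon^{-2})$ |
| **Theorem 4.8** | all, any $p$ | first-order | $\Omega((\delta\varepsilon)^{-p/2}\varepsilon^{-2})$ |
| **Theorem 4.9** | all, any $p$ | zeroth-order | $\widetilde O(d(\delta\varepsilon)^{-\max\{1,p/2\}}\varepsilon^{-2})$ |

We study the family of composite problems
$$
\min_{x\in\mathbb R^d}\{\Phi_\lambda(x):=f(x)+h_\lambda(x)\},\qquad h_\lambda:=h_0+\sum_{i=1}^p\lambda_ih_i,\qquad\lambda\in\Lambda\subset\mathbb R^p .
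$$
The loss $f$ is Lipschitz and is available only through a stochastic oracle. The regularizers $h_\lambda$ are convex and known. A standard example with $p=2$ is the elastic net $\lambda_1\|x\|_1+\lambda_2\|x\|^2$ (Zou and Hastie, 2005).

For a fixed $\lambda$, Li, Tsuchiya, and Yamanishi (2026) find a proximal Goldstein stationary point (PGSP) with the optimal $O(\delta^{-1}\varepsilon^{-3})$ stochastic gradient queries. One run of their method is valid for every proximal parameter $\gamma$, but the run depends on $\lambda$. In practice $\lambda$ is chosen by validation, after many candidates have been solved. A family can have order $(\delta\varepsilon)^{-p/2}$ well-separated solutions, and giving each its own run multiplies the cost by that number.

With one nonnegative penalty, a familiar remedy is to decrease its weight gradually and warm-start each problem from the previous one. Changing the weight then never raises the objective, so progress is never lost. Two weights admit no such monotone ordering. This leads to the question:

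> *How many queries are needed to solve a nonconvex composite problem for all values of its regularization weights?*

### 1.1 Contributions of this paper

We answer the question up to logarithmic factors for every fixed $p$. Let $\Delta$ bound the initial gaps and let $G^2$ bound the second moment of the stochastic gradients. We show that
$$
\widetilde O\left(\Big(\frac{\Delta}{\delta\varepsilon}\Big)^{\max\{1,p/2\}}\frac{G^2}{\varepsilon^2}\right)
$$
queries suffice to construct a map $\lambda\mapsto y(\lambda)$ that, with high probability, gives a PGSP for all $\lambda$ and all $\gamma$ simultaneously (Theorem 4.7). Theorem 4.8 is a matching lower bound for $p\ge2$. For $p=1$, the single-problem lower bound already applies. Table 1 lists the rates.

The upper bound rests on three observations.

1. The local composite gap of Li et al. (2026) is jointly convex in the weights and the gradient. Hence stationarity certificates at the vertices of a box of weights extend to the entire box, even though $f$ is nonconvex.
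2. The value $\Phi_\lambda(x)$ is affine in $\lambda$. If $\lambda$ follows a martingale, changing it has no effect on the objective in expectation. The expected number of descent steps along a whole trajectory is therefore bounded as for a single problem.
3. Few trajectories are needed. In the plane, a random walk reaches any given small neighborhood with inverse logarithmic probability. For $p\ge3$, we construct martingales adapted to the set of weights that remain unsolved.

The same scheme works with function values (Theorem 4.9). For smooth $f$ and exact gradients, it solves all problems in a two-weight family with $\widetilde O(\varepsilon^{-2})$ queries (Theorem 5.1).

## 2 Related work

**Nonsmooth nonconvex composite optimization.** Cutkosky et al. (2023) obtained the optimal rate for Goldstein stationarity through online-to-nonconvex conversion. Kornowski and Shamir (2024) gave the zeroth-order counterpart, and Xia and Yuan (2026) proved a matching lower bound for it. Chen et al. (2025) introduced PGSPs. Li et al. (2026) extended the conversion to convex regularizers, and Buzaglo and Kornowski (2026) treated convex constraints. All of these results concern one objective. We use the anchored block, the local gap, and the shift lemma of Li et al. (2026). Gradient clipping gives high-probability versions, as in Liu et al. (2024).

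**Regularization paths.** Path following and warm starts are standard in convex learning (Efron et al., 2004; Friedman et al., 2010). An exact lasso path can have exponentially many pieces, whereas order $\varepsilon^{-1/2}$ solutions give an $\varepsilon$-approximate path (Mairal and Yu, 2012; Giesen et al., 2012; Ndiaye et al., 2019). Blechschmidt et al. (2015) study the analogue with several weights. The exponent $p/2$ in such counts goes back to polyhedral approximation of convex bodies (Dudley, 1974).

These works count approximate global minimizers, usually certified by duality gaps. We count all queries, including those spent moving between solutions, and we have only local certificates. A small change of weights may destroy a stationary point and start a long descent. Parametric maximum flow (Gallo et al., 1989) is a classical case in which a monotone one-parameter family costs as much as one instance. We know of no earlier result of this kind for nonconvex problems with two weights.

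**Probabilistic and geometric tools.** Our planar algorithm is a variant of the walk on spheres (Muller, 1956). For $p\ge3$, we study the concave value function of a martingale control problem, in the spirit of Burkholder (1984). Lemma B.1 is a functional form of known bounds on Macbeath regions, whose proofs also use polarity (Arya et al., 2022). We prove the form that we need.

## 3 Preliminaries

Norms are Euclidean unless indicated. A *box* is a set $B=c+A[-1,1]^p$ with $A$ invertible, and $tB$ denotes its dilation by $t$ about its center $c$. Constants may depend on $p$. The notation $\widetilde O$ also hides powers of logarithms, whose exponents may depend on $p$.

### 3.1 Problem setting

**Assumption 3.1.** The set $\Lambda$ is a box. For $\lambda\in2\Lambda$, the functions $h_\lambda$ are proper, closed, and convex, with a common domain $\mathcal X$ that contains the initial point $x_1$. For $x\in\mathcal X$, the map $\lambda\mapsto h_\lambda(x)$ is affine. Moreover, $\Phi_\lambda(x_1)-\inf\Phi_\lambda\le\Delta$ for all $\lambda\in2\Lambda$.

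The enlarged box gives the martingale room to move. In the usual setting, $h_1,\dots,h_p$ are finite nonnegative convex penalties that vanish at $x_1$. The assumption then holds on every box $\prod_i[a_i,2a_i]$ with $a_i>0$, with $\Delta$ equal to the initial gap of $f+h_0$. A range $[\lambda_{\min},\lambda_{\max}]^p$ is covered by $\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil^p$ such boxes.

We use either of the following oracle models.

**Assumption 3.2.** The function $f$ is differentiable. A query at $y$ returns, using fresh randomness, a vector $g$ with $\mathbb E g=\nabla f(y)$ and $\mathbb E\|g\|^2\le G^2$.

**Assumption 3.3.** We have $f=\mathbb E_\xi F(\cdot,\xi)$, where $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz and $\mathbb EL(\xi)^2\le L_0^2$. Each sample function can be evaluated at two points.

Assumption 3.2 implies that $f$ is $G$-Lipschitz, but places no bound on the variation of its gradient. Nondifferentiable losses can be smoothed as in Section 4.5.

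### 3.2 Goldstein-type stationarity

Let $\partial_\delta f(x)$ be the convex hull of all Clarke subgradients of $f$ at points within distance $\delta$ of $x$. Write $G_{\gamma h}(x,g)=(x-\operatorname{prox}_{\gamma h}(x-\gamma g))/\gamma$.

**Definition 3.4.** A point $y$ is a $(\gamma,\delta,\varepsilon)$-PGSP of $f+h$ if $\|G_{\gamma h}(y,g)\|\le\varepsilon$ for some $g\in\partial_\delta f(y)$. A map $y:\Lambda\to\mathcal X$ is a *$(\delta,\varepsilon)$-solution map* if $y(\lambda)$ is a $(\gamma,\delta,\varepsilon)$-PGSP of $\Phi_\lambda$ for all $\lambda\in\Lambda$ and all $\gamma>0$.

An algorithm outputs a solution map if it can evaluate the map without further queries to $f$.

For $D>0$, let $\mathcal U_D(x)=\{u:\|u\|\le D,\ x+u\in\mathcal X\}$. The local composite gap is
$$
\mathcal C_D^\lambda(x,g):=\frac1D\max_{u\in\mathcal U_D(x)}\{-\langle g,u\rangle-h_\lambda(x+u)+h_\lambda(x)\}.\tag{1}
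$$
As a maximum of affine functions, it is jointly convex in $(\lambda,g)$.

**Lemma 3.5** (Li et al., 2026, Lemma 4.2). *Let $u^*$ attain the maximum defining $\mathcal C_D^\lambda(x,\hat g)$, and let $y=x+u^*$. For every $\gamma>0$,*
$$
\min_{g\in\partial_{2D}f(y)}\|G_{\gamma h_\lambda}(y,g)\|\le\mathcal C_D^\lambda(x,\hat g)+\operatorname{dist}(\hat g,\partial_Df(x)).
$$

## 4 Martingale continuation

Until Section 4.5, we work under Assumptions 3.1 and 3.2, with $0<\varepsilon\le\min\{G,\Delta/\delta\}$. Set
$$
D=\delta/2,\qquad\eta=\varepsilon/4,\qquad K=\Delta/(\eta D).
$$
Split $\Lambda$ into $8^p$ congruent boxes and treat them separately. The eightfold dilation of each lies in $2\Lambda$. After an affine change of weights, we may therefore assume that $\Lambda=[-1,1]^p$ and that Assumption 3.1 holds on $8\Lambda$.

### 4.1 Proposed framework

The only operation that queries $f$ is a *test* at an anchor $x$ and a weight $\lambda$. It runs one block of Composite O2NC (Li et al., 2026) with clipped gradients. Appendix A gives the details and proves the next lemma.

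**Lemma 4.1.** *For $\beta'\in(0,1)$, a test uses $T=O((G/\eta)^2\log(2/\beta'))$ queries and returns a vector $\bar g$ and directions $u_1,\dots,u_T\in\mathcal U_D(x)$. With probability at least $1-\beta'$,*
$$
\operatorname{dist}(\bar g,\partial_Df(x))\le\eta,\qquad
\frac1T\sum_{t=1}^T\Phi_\lambda(x+u_t)\le\Phi_\lambda(x)-D\,\mathcal C_D^\lambda(x,\bar g)+\eta D.\tag{2}
$$

A test is *accurate* if (2) holds. It *passes* if $\mathcal C_D^\lambda(x,\bar g)\le2\eta$, and *fails* otherwise. Through Section 4.3, we analyze an ideal run in which the outcome of each test is drawn from its law conditioned on accuracy. Section 4.4 transfers the conclusions to the actual run.

The algorithm stores all pairs $(x,\bar g)$. A weight $\lambda$ is *served* if $\mathcal C_D^\lambda(x,\hat g)\le3\eta$ for some anchor $x$ and some convex combination $\hat g$ of the vectors stored at $x$. This can be checked without queries. Since $\partial_Df(x)$ is convex, $\hat g$ lies within distance $\eta$ of it. Lemma 3.5 then produces a $(\gamma,\delta,\varepsilon)$-PGSP of $\Phi_\lambda$ for every $\gamma$. Our task is thus to serve all of $\Lambda$.

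The analysis uses the potential
$$
W(x,\lambda):=\Phi_\lambda(x)-\Phi_\lambda(x_1)+\Delta .
$$
It is affine in $\lambda$, nonnegative on $\mathcal X\times8\Lambda$, and equal to $\Delta$ at $x=x_1$. We will choose $\Gamma\ge1$ and a resolution $r_0>0$ such that
$$
2r_0\,(4\Gamma K+3G/\eta)\le1.\tag{3}
$$
Partition $\Lambda$ into $n_0=O(r_0^{-p})$ congruent cubes of diameter at most $r_0$, called *cells*. A cell is served if all its points are served.

**Lemma 4.2.** *Let $B\subseteq7\Lambda$ be a box or a single point, with center $c$. Suppose that $W(x,c)\le\Gamma\Delta$ and that tests with anchor $x$ pass at all vertices of $B$. Then every weight within distance $2r_0$ of $B$ is served.*

*Proof.* Write $\lambda\in B$ as a convex combination of the vertices, and let $\hat g$ be the same combination of their stored vectors. Joint convexity gives $\mathcal C_D^\lambda(x,\hat g)\le2\eta$. Also $\|\hat g\|\le G+\eta\le2G$, so
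$$
|f(x+u)-f(x)-\langle\hat g,u\rangle|\le3GD\qquad(\|u\|\le D).\tag{4}
$$

Let $e$ be a unit vector. A nonnegative affine function on a segment is at most twice its value at the midpoint. Hence
$$
W(x,\lambda+e)\le2W(x,\lambda)\le4W(x,c)\le4\Gamma\Delta .
$$
By (1), (4), and $W(x+u,\lambda+e)\ge0$, we obtain $\mathcal C_D^{\lambda+e}(x,\hat g)\le4\Gamma\Delta/D+3G$. For $0\le t\le2r_0$, convexity and (3) now give
$$
\mathcal C_D^{\lambda+te}(x,\hat g)\le2\eta+t\eta(4\Gamma K+3G/\eta)\le3\eta.\qquad\square
$$

A *walk* is a process $(x,\lambda)$ that starts with $x=x_1$, keeps $\lambda$ in $7\Lambda$, and applies the following operations in any adaptive order.

- **Test.** Run a test at the current anchor and any weight in $7\Lambda$.
- **Jump.** Add to $\lambda$ a random vector whose conditional mean, given the entire past, is zero.
- **Step.** If a test at the current pair $(x,\lambda)$ has failed, replace $x$ by $x+u_I$. Here $u_1,\dots,u_T$ come from that test and $I$ is a fresh uniform index.

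**Lemma 4.3.** *A walk makes at most $K$ steps in expectation. With probability at least $1-1/\Gamma$, it satisfies $W(x,\lambda)\le\Gamma\Delta$ at all times.*

*Proof.* A test does not change $W(x,\lambda)$. A jump preserves it in conditional expectation, because $W$ is affine in $\lambda$. By (2), a step decreases it by at least $\eta D$ in conditional expectation. Thus $W(x,\lambda)$ is a nonnegative supermartingale that starts at $\Delta$, and the expected number of steps is at most $\Delta/(\eta D)$. The second claim is the maximal inequality for nonnegative supermartingales. $\square$

This bound does not depend on the number of jumps. It remains to design walks that serve many weights.

### 4.2 Two weights

Let $p=2$. Let $L\ge6$ be the smallest integer for which $\Gamma=6L$ and $r_0=2^{-L}$ satisfy (3). Then $L=O(\log(K+G/\eta))$. Set $q=1/(4000L)$.

> **Algorithm 1: One planar walk**
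>
> Start from $x=x_1$ and $\lambda=0$. While $\|\lambda\|\le4$, perform the following round.
>
> 1. Test $(x,\lambda)$. As long as the test fails, make a step and test again.
> 2. For $r=r_0,2r_0,4r_0,\dots,1$, test $x$ at the four corners of $\lambda+r[-1,1]^2$. Stop at the first $r$ for which some corner $v$ fails. If none fails, set $r=1$.
> 3. If a corner $v$ failed, then with probability $q/2$ jump to $v$ and make a step, and with probability $q/2$ jump to $2\lambda-v$. In all remaining cases, jump to a uniform point on the circle of radius $r/4$ about $\lambda$.

The circular jumps explore the plane. The rare jumps along $\pm(v-\lambda)$ let us charge the rounds to descent steps.

**Proposition 4.4.** *If Algorithm 1 is repeated until all cells are served, the expected total number of tests is $O(KL^4)$.*

*Proof.* **Cost of one walk.** Algorithm 1 is a walk, and $\|\lambda\|\le4+\sqrt2$ throughout. A round with a failed corner ends in a step with probability $q/2$. By Lemma 4.3, the expected number of such rounds is at most $2K/q$.

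Every other round increases the bounded submartingale $\|\lambda\|^2$ by $1/16$ in expectation, so there are $O(1)$ of them in expectation. Each round uses $O(L)$ tests, apart from failures in line 1, and each such failure produces a step. Hence the walk terminates almost surely and uses $O(KL^2)$ tests in expectation.

**Probability of serving a cell.** Fix a cell center $\lambda^*$ and write $\varrho=\|\lambda-\lambda^*\|$. Call a round a *hit* if $\varrho\le\max\{r/2,r_0\}$ after line 2.

In every round, the center $\lambda$ has passed. If $r>r_0$, the corners of the square of half-side $r/2$ have passed as well. At a hit, $\lambda^*$ is therefore within $r_0$ of a set to which Lemma 4.2 applies. Its cell is served, provided that $W(x,\lambda)\le\Gamma\Delta$.

Define
$$
Y=\log\frac{5/2}{\max\{\varrho,r_0/2\}},\qquad w=Y+\frac{Y^2}{2L}.
$$
Since $\varrho<7$, we have $-1.1\le Y\le L$. On this range, $0<dw/dY\le2$ and $w\le3L/2$. Initially $\varrho\le\sqrt2$, so $w\ge1/2$. At termination $\varrho>4-\sqrt2>5/2$, so $w\le0$.

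We claim that $w$ is a submartingale until the first hit. Consider a round with $\varrho>\max\{r/2,r_0\}$, and condition on everything before its jump.

For the circular jump, put $a=r/(4\varrho)<1/2$. The truncation in $Y$ is inactive, and the change in $Y$ is
$$
X=-\log|1+ae^{i\omega}|=\sum_{k\ge1}\frac{(-a)^k}{k}\cos k\omega
$$
with $\omega$ uniform. Thus $\mathbb EX=0$ and $\mathbb EX^2\ge a^2/2$. The expected change in $w$ is at least $r^2/(64L\varrho^2)$.

The symmetric jump has length $\sqrt2r$, and there are two cases.

- If $\sqrt2r\le\varrho/2$, the Hessian of $w$ with respect to $\lambda$ is at least $-8\varrho^{-2}I$ along the jump. The expected change is at least $-8r^2/\varrho^2$.
- Otherwise $r^2/\varrho^2>1/8$. The new distance is less than $4\varrho$, so the change is at least $-2\log4\ge-24r^2/\varrho^2$.

Since $(1-q)/(64L)\ge24q$, the claim follows.

Optional stopping gives $1/2\le(3L/2)\Pr(\text{hit})$. By Lemma 4.3, one walk serves the cell with probability at least $1/(3L)-1/\Gamma=1/(6L)$.

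**Repetition.** After $j$ walks, some cell is unserved with probability at most $n_0e^{-j/(6L)}$. As $\log n_0=O(L)$, the expected number of walks is $O(L^2)$. Wald's identity completes the proof. $\square$

### 4.3 Three or more weights

For $p\ge3$, a walk that ignores the unserved set may seldom reach what is left of it. We therefore plan each walk using a measure supported on that set.

Let $\mu$ be a finite measure on $\mathbb R^p$. A *tour* is a martingale given by a finite probability tree, with a deterministic starting point. Each transition is one of the following.

- A *free jump* is any finitely supported jump with mean zero.
- A *probe* specifies a box $B$ centered at the current position and a Borel set $A\subseteq B$ with $\mu(A)\le1$. It then jumps to a uniform vertex of $B$.

Let $N$ be the number of probes on the realized path, and let $U$ be the union of their sets $A$. The *score at price $\theta$* is $\mathbb E[\mu(U)-\theta N]$. Mass that is visited repeatedly counts only once.

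**Lemma 4.5.** *For each $p\ge3$ there is a constant $C_p$ with the following property. Let $\mu$ be an atomless measure of mass $\nu\ge3$ on a box $P$, and let $\theta=(\log\nu)^{-C_p}$. Then some tour that stays in $3P$ has score at least $\theta\nu^{2/p}$ at price $\theta$.*

The exponent is that of a simple random walk on a cubic grid with $\nu$ sites, which visits about $\nu^{2/p}$ sites before leaving. The lemma says that no distribution of mass is substantially harder to visit. Its proof is in Appendix B.

**Proposition 4.6.** *For $p\ge3$, all cells can be served with $\widetilde O(K^{p/2})$ tests in expectation.*

*Proof.* Let $\nu\ge3$ be the smallest integer with $\theta\nu^{2/p}\ge2^{p+2}K$, where $\theta=(\log\nu)^{-C_p}$. Then $\nu=\widetilde O(K^{p/2})$. Set $\Gamma=\nu$ and choose $r_0$ to give equality in (3).

Suppose that $n\ge1$ cells are unserved. Let $\mu$ be the uniform measure of mass $\nu$ on their union, and take the tour of Lemma 4.5 with $P=\Lambda$. Follow it, starting with $x=x_1$. At each probe, test all $2^p$ vertices before jumping, and make a step if the test at the sampled vertex failed. This is a walk, and the tests do not affect the law of the tour.

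A probe with a failed vertex produces a step with probability at least $2^{-p}$. There are therefore at most $2^pK$ such probes in expectation. On the event that $W\le\Gamma\Delta$ throughout, every other probe serves all cells that meet its box, by Lemma 4.2.

Let $n'$ be the number of cells left afterwards. Each failed probe accounts for mass at most one, so
$$
\nu\,\mathbb E\frac{n-n'}{n}\ \ge\ \mathbb E\mu(U)-2^pK-\frac\nu\Gamma\ \ge\ \frac12\mathbb E\mu(U)\ \ge\ \frac\theta2\,\mathbb EN .
$$
The last two inequalities use $\mathbb E\mu(U)\ge\theta\,\mathbb EN+2^{p+2}K$.

Repeat with the new unserved set. The expected fraction served by each tour is bounded below, so the procedure terminates almost surely. Along every run, the fractions $(n-n')/n$ sum to at most $1+\log n_0$. The expected number of tests is thus at most
$$
2^{p+1}\nu\,\theta^{-1}(1+\log n_0)=\widetilde O(K^{p/2}).\qquad\square
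$$

### 4.4 First-order complexity

**Theorem 4.7.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $\delta>0$, $0<\varepsilon\le\min\{G,\Delta/\delta\}$, and $\beta\in(0,1)$. There is an algorithm that outputs a $(\delta,\varepsilon)$-solution map with probability at least $1-\beta$, using*
$$
\widetilde O\left(\Big(\frac{\Delta}{\delta\varepsilon}\Big)^{\max\{1,p/2\}}\frac{G^2}{\varepsilon^2}\right)
$$
*stochastic gradient queries. The hidden logarithms involve only $\Delta/(\delta\varepsilon)$, $G/\varepsilon$, and $1/\beta$.*

For $p\le2$, this is the single-problem rate of Li et al. (2026) up to logarithmic factors. The bound does not depend on $d$ or on any Lipschitz constant of the regularizers.

*Proof.* If $p=1$, add a second weight that has no effect. Let $\bar N$ be the bound on the expected number of tests in Proposition 4.4 or 4.6. Make up to $J=\lceil\log_2(2/\beta)\rceil$ independent attempts, stopping each after $2\bar N$ tests. By Markov's inequality, some attempt in the ideal run serves all cells with probability at least $1-\beta/2$.

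Use $\beta'=\beta/(4J\bar N)$ in Lemma 4.1. The actual and ideal runs can be coupled to agree until the first inaccurate test. They therefore agree throughout with probability at least $1-\beta/2$. On the intersection of these events, Lemma 3.5 gives the solution map.

The query count is at most $2J\bar NT$. Replacing $\beta$ by $\beta/8^p$ accounts for the initial subdivision of $\Lambda$. $\square$

The exponent $p/2$ is necessary.

**Theorem 4.8.** *For every $p\ge1$ there is $c_p>0$ such that the following holds when $0<\varepsilon\le c_p\min\{G,\Delta/\delta\}$. In dimension $d=p$, any randomized algorithm that outputs a $(\delta,\varepsilon)$-solution map with probability at least $2/3$ on all instances satisfying Assumptions 3.1 and 3.2 needs at least*
$$
c_p\Big(\frac{\Delta}{\delta\varepsilon}\Big)^{p/2}\frac{G^2}{\varepsilon^2}
$$
*queries. This remains true if stationarity is required for only one $\gamma\le\delta/\varepsilon$.*

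The proof is in Appendix C. When $\Delta\varepsilon\le c_p\delta G^2$, the hard family can be taken to be a weighted elastic net. For $p=1$, the sharper bound $\Omega(\Delta G^2/(\delta\varepsilon^3))$ of Cutkosky et al. (2023) applies with $h_\lambda=0$, in that same parameter range and in sufficiently high dimension.

### 4.5 Zeroth-order complexity

**Theorem 4.9.** *Suppose that Assumptions 3.1 and 3.3 hold and $0<\varepsilon\le\min\{L_0,\Delta/\delta\}$. A $(\delta,\varepsilon)$-solution map can be found with probability at least $1-\beta$ using*
$$
\widetilde O\left(\Big(\frac{\Delta}{\delta\varepsilon}\Big)^{\max\{1,p/2\}}\frac{dL_0^2}{\varepsilon^2}\right)
$$
*function-value queries.*

*Proof.* Let $f_\rho$ be the average of $f$ over balls of radius $\rho=\min\{\delta/2,\Delta/L_0\}$. Since $|f_\rho-f|\le\rho L_0$, the family $f_\rho+h_\lambda$ has initial gaps at most $3\Delta$.

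The symmetric two-point estimator satisfies Assumption 3.2 for $f_\rho$ with $G^2=16\sqrt{2\pi}\,dL_0^2$, and $\partial_{\delta/2}f_\rho(y)\subseteq\partial_\delta f(y)$ (Kornowski and Shamir, 2024, Lemmas 4 and 7). Apply Theorem 4.7 to $f_\rho$ with radius $\delta/2$. $\square$

## 5 Smooth setting

Suppose now that $\nabla f$ is $L_1$-Lipschitz and can be evaluated exactly. A test then needs only one query.

**Theorem 5.1.** *Under Assumption 3.1, let $0<\varepsilon^2\le L_1\Delta$. With $\widetilde O\big((L_1\Delta/\varepsilon^2)^{\max\{1,p/2\}}\big)$ gradient queries, one can construct a map $y$ such that, with probability at least $1-\beta$,*
$$
\|G_{\gamma h_\lambda}(y(\lambda),\nabla f(y(\lambda)))\|\le\varepsilon\qquad\text{for all }\lambda\in\Lambda,\ \gamma>0 .
$$

For $p\le2$, this matches the proximal-gradient rate for one problem up to logarithmic factors.

*Proof.* Set $\eta=\varepsilon/6$ and $D=\eta/L_1$, so that $K=36L_1\Delta/\varepsilon^2$. Let a test return $\bar g=\nabla f(x)$ and one direction attaining the maximum in (1). The linearization error on $\mathcal U_D(x)$ is at most $L_1D^2/2=\eta D/2$. Hence (2) always holds, and (4) holds with $G$ replaced by $\eta$.

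Inequality (4) is the only use of the Lipschitz constant of $f$ in Lemma 4.2, so Propositions 4.4 and 4.6 apply with this replacement. As in Theorem 4.7, we obtain a $(2D,4\eta)$-solution map.

Every element of $\partial_{2D}f(y)$ is within $2L_1D=2\eta$ of $\nabla f(y)$, and $G_{\gamma h}(y,\cdot)$ is nonexpansive. The residual at $\nabla f(y)$ is therefore at most $6\eta=\varepsilon$. $\square$

**Computational cost and limitations.** Algorithm 1 is explicit and uses the same convex subproblems as Composite O2NC. For $p\ge3$, Lemma 4.5 is an existence statement. We do not give an efficient way to compute its tours, so that upper bound concerns queries only. The logarithmic factors have not been optimized, and we have not tested the method numerically.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

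Arya, R., Arya, S., da Fonseca, G., and Mount, D. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*.

Blechschmidt, K., Giesen, J., and Laue, S. (2015). Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. *ICML*.

Burkholder, D. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*.

Buzaglo, G. and Kornowski, G. (2026). Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787.

Chen, Z., Yu, P., and Huang, H. (2025). Zeroth-order methods for stochastic nonconvex nonsmooth composite optimization. Preprint.

Cutkosky, A., Mehta, H., and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

Duchi, J., Shalev-Shwartz, S., Singer, Y., and Tewari, A. (2010). Composite objective mirror descent. *COLT*.

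Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*.

Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. *Annals of Statistics*.

Friedman, J., Hastie, T., and Tibshirani, R. (2010). Regularization paths for generalized linear models via coordinate descent. *Journal of Statistical Software*.

Gallo, G., Grigoriadis, M., and Tarjan, R. (1989). A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*.

Giesen, J., Müller, J., Laue, S., and Swiercy, S. (2012). Approximating concavely parameterized optimization problems. *NIPS*.

Kornowski, G. and Shamir, O. (2024). An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*.

Li, M., Tsuchiya, T., and Yamanishi, K. (2026). Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328.

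Liu, L., Wang, Y., and Zhang, L. (2024). High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. *ICML*.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*.

Muller, M. (1956). Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics*.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. (2019). Safe grid search with optimal complexity. *ICML*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rogers, C. and Shephard, G. (1957). The difference body of a convex body. *Archiv der Mathematik*.

Xia, Y. and Yuan, X.-T. (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *JRSS B*.

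## Appendix A. Deferred proof for the test

*Proof of Lemma 4.1.* Write $h=h_\lambda$, and let $u_1$ minimize $h(x+u)$ over $\mathcal U_D(x)$. In round $t$, query $y_t=x+s_tu_t$, with $s_t$ uniform on $[0,1]$. Let $g_t$ be the projection of the response onto the ball of radius $M=4G^2/\eta$. Set
$$
\ell_t(u)=\langle g_t,u\rangle+h(x+u)-h(x),\qquad
u_{t+1}=\operatorname*{arg\,min}_{u\in\mathcal U_D(x)}\Big\{\alpha\ell_t(u)+\tfrac12\|u-u_t\|^2\Big\},
$$
where $\alpha=2D/(G\sqrt T)$. Return $u_1,\dots,u_T$ and $\bar g=T^{-1}\sum_tg_t$.

The regret bound for composite mirror descent (Duchi et al., 2010, Theorem 2) gives, for every realization,
$$
\sum_t\ell_t(u_t)+TD\,\mathcal C_D^\lambda(x,\bar g)\le\frac{2D^2}{\alpha}+\frac\alpha2\sum_t\|g_t\|^2.\tag{5}
$$
Since $(z-M)_+\le z^2/(4M)$, clipping introduces a bias of norm at most $\eta/16$. Let $\mathbb E_t$ denote expectation given the history before round $t$. Integrating $\nabla f$ along the segment gives
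$$
\mathbb E_t\ell_t(u_t)\ge\Phi_\lambda(x+u_t)-\Phi_\lambda(x)-\eta D/16.\tag{6}
$$

We use the following consequence of Pinelis (1994, Theorem 3.4). If Hilbert-space martingale differences have norms at most $a$, and their conditional second moments sum to at most $v$, then their sum has norm at least $z$ with probability at most $2\exp(-z^2/(2v+2az/3))$.

Apply this with $(a,v)$ equal to $(M^2,TM^2G^2)$, $(2M,TG^2)$, and $(2MD,TG^2D^2)$, respectively. Outside an event of probability $6\exp(-cT\eta^2/G^2)$, we have
$$
\sum_t\|g_t\|^2\le2TG^2,\qquad
\Big\|\sum_t\big(g_t-\mathbb E_t[g_t\mid y_t]\big)\Big\|\le\frac{T\eta}2,\qquad
\Big|\sum_t\big(\ell_t(u_t)-\mathbb E_t\ell_t(u_t)\big)\Big|\le\frac{T\eta D}4 .
$$

The second inequality and the bias bound place $\bar g$ within $\eta$ of $T^{-1}\sum_t\nabla f(y_t)\in\partial_Df(x)$. The first bounds the right side of (5) by $3DG\sqrt T$, which is at most $T\eta D/2$ when $T\ge36G^2/\eta^2$. Together with (6) and the third inequality, this proves (2). Taking $T=\lceil C(G/\eta)^2\log(2/\beta')\rceil$ gives the required probability. $\square$

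## Appendix B. Deferred proofs for Section 4.3

We first show that a bounded concave function is nearly affine on the enlargement of some box of substantial measure. In this appendix, $|\cdot|$ applied to a set denotes volume.

**Lemma B.1.** *Let $P$ be a box, let $\phi:3P\to[0,1]$ be concave, and let $\mu$ be a finite measure on $P$. For every $s\in(0,1]$, there are a box $B$ and an affine function $\ell$ such that*
$$
3B\subseteq2P,\qquad\mu(B)\ge\kappa_p\,s^{p/2}\mu(P),\qquad\ell-s\le\phi\le\ell\ \text{ on }3B,
$$
*where $\kappa_p>0$ depends only on $p$.*

*Proof.* Assume $P=[-1,1]^p$. Let $\psi=-\phi$ on $2P$ and $\psi=+\infty$ elsewhere. This is a closed convex function. For $\lambda$ in the interior of $2P$, define the symmetric convex body
$$
S(\lambda)=\{u:\psi(\lambda+u)+\psi(\lambda-u)-2\psi(\lambda)\le s\}.
$$
Both $S(\lambda)$ and $\lambda+S(\lambda)$ lie in $2P$. On $\lambda+S(\lambda)$, the function $\psi$ exceeds any of its supporting affine functions at $\lambda$ by at most $s$.

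An Auerbach basis gives a box $\Pi(\lambda)$ centered at zero with $S(\lambda)\subseteq\Pi(\lambda)\subseteq pS(\lambda)$. Put $t=1/(3p)$. It suffices to find $\lambda$ with $\mu(\lambda+tS(\lambda))\ge\kappa_ps^{p/2}\mu(P)$, because $B=\lambda+t\Pi(\lambda)$ then has all the required properties.

**Step 1: nearby bodies are comparable.** For $u,w\in\frac12S(\lambda)$, the second difference of $\psi$ at $\lambda+u$ in direction $w$ is at most $2s$. By convexity, it is at most $s$ in direction $w/2$. Thus
$$
u\in\tfrac12S(\lambda)\quad\Longrightarrow\quad\tfrac14S(\lambda)\subseteq S(\lambda+u).\tag{7}
$$

Let $y\in P$ and $\lambda\in y+\frac t4S(y)$. Then $\lambda\in Q:=\frac32P$. By (7), $\frac14S(y)\subseteq S(\lambda)$, so $y\in\lambda+tS(\lambda)$. A second application of (7) gives $S(\lambda)\subseteq4S(y)$. Integrating over these $\lambda$ and then over $y$ yields
$$
\int_Q\frac{\mu(\lambda+tS(\lambda))}{|S(\lambda)|}\,d\lambda\ge(t/16)^p\mu(P).\tag{8}
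$$
It remains to show that $\int_Q|S(\lambda)|^{-1}d\lambda=O(s^{-p/2})$.

**Step 2: polarity.** Let
$$
E(\lambda)=\{g:\psi(y)\ge\psi(\lambda)+\langle g,y-\lambda\rangle-s\ \text{ for all }y\}
$$
be the $s$-subdifferential. Its support function at $u$ is $\inf_{\tau>0}(\psi(\lambda+\tau u)-\psi(\lambda)+s)/\tau$ (Rockafellar, 1970, Section 23).

Subtracting an affine function from $\psi$ changes neither $S(\lambda)$ nor $E(\lambda)-E(\lambda)$. For this step we may therefore suppose that $\psi\ge\psi(\lambda)=0$. Treating $\tau\ge1$ and $\tau\le1$ separately shows that the support function is at least $\min\{\psi(\lambda+u),s\}$.

If $u\notin S(\lambda)$, its values at $u$ and $-u$ consequently sum to at least $s$. This means that $sS(\lambda)^\circ\subseteq E(\lambda)-E(\lambda)$, where $S^\circ$ is the polar body.

Comparison with $\Pi(\lambda)$ gives $|S(\lambda)||S(\lambda)^\circ|\ge4^p/(p^pp!)$. Also $|E-E|\le4^p|E|$ for every convex body $E$ (Rogers and Shephard, 1957). Hence
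$$
|S(\lambda)|^{-1}=O\big(s^{-p}|E(\lambda)|\big).\tag{9}
$$

**Step 3: integration.** For $\lambda\in Q$ and $g\in E(\lambda)$, testing the points $\lambda\pm e_i/2$ gives $\|g\|_\infty\le4$. Set $z=\lambda+g$ and $y=\operatorname{prox}_\psi(z)$. Add the defining inequality for $g\in E(\lambda)$ at $y$ to the subgradient inequality for $z-y\in\partial\psi(y)$ at $\lambda$. The result is $\|\lambda-y\|^2\le s$.

The change of variables $(\lambda,g)\mapsto(\lambda,z)$ preserves volume. The variable $z$ ranges over a fixed bounded set, and for each $z$ the variable $\lambda$ lies in a ball of radius $\sqrt s$. Thus $\int_Q|E(\lambda)|\,d\lambda=O(s^{p/2})$. Combining this with (8) and (9) proves the lemma. $\square$

To prove Lemma 4.5, we apply Lemma B.1 to the best achievable score. If that score were too small, it would be so flat near some massive box that a detour through the box would improve it.

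*Proof of Lemma 4.5.* Let $\nu_0\ge2^{12}$ be a sufficiently large constant, and let $c\in(0,1)$ be sufficiently small. Both depend only on $p$. Define
$$
\nu_{j+1}=\nu_j^{4/3},\qquad\theta_j=\tfrac12\,4^{-j},\qquad a_j=\frac{c^j}{2\nu_0}.
$$
We prove the following by induction on $j$: for every box $P$ and every atomless measure on $P$ of mass $\nu\in[1,\nu_j]$, some tour in $3P$ has score at least $a_j\nu^{2/p}$ at price $\theta_j$. The lemma follows, because $j=O(1+\log\log\nu)$ suffices and lowering the price cannot lower a score.

A single probe of $P$ with a set of mass one has score at least $1/2$ at each price $\theta_j$. This proves the case $j=0$.

For the induction step, we may assume $\nu_j<\nu\le\nu_{j+1}$. Write $\theta=\theta_{j+1}$, and let $M$ be the supremum of the scores at price $\theta$ over all tours in $3P$. Then $M\ge1/2$. If $M>\nu^{2/p}$ we are done, so suppose that $M\le\nu^{2/p}\le\nu^{2/3}$.

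**The value function.** For $\lambda\in3P$, let $\phi(\lambda)$ be the supremum of the scores at price $2\theta$ over tours in $3P$ that start at $\lambda$. The empty tour is allowed, so $0\le\phi\le M$. Since a tour may begin with a free jump, $\phi$ is concave.

Any tour with nonnegative score at price $2\theta$ satisfies
$$
\tfrac12\mathbb E\mu(U)\le\mathbb E[\mu(U)-\theta N]\le M.\tag{10}
$$

Set
$$
s=\Big(\frac{2^{p+3}M}{\kappa_p\nu}\Big)^{2/p},
$$
which is at most one when $\nu_0$ is large enough. Lemma B.1, applied to $\phi/M$, gives a box $B$ with $3B\subseteq2P$ and $\mu(B)\ge2^{p+3}M$. It also gives an affine function $\ell$ with
$$
\ell-sM\le\phi\le\ell\quad\text{on }3B.\tag{11}
$$

**Mass that the continuation usually misses.** For each vertex $v$ of $3B$, choose a tour $\mathcal T_v$ from $v$ whose score at price $2\theta$ is nonnegative and at least $\phi(v)-sM$.

Call a point *heavy* if, for some $v$, it belongs to the set $U$ of $\mathcal T_v$ with probability greater than $1/2$. By (10), the heavy points have total mass at most $2^p\cdot4M$. Since $\mu$ is atomless, $B$ contains a set $H$ of mass exactly $2M$ with no heavy points.

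We have $1\le2M\le2\nu^{2/3}\le\nu^{3/4}\le\nu_j$. The induction hypothesis, applied to $\mu|_H$ on $B$, therefore gives a tour $\mathcal T$ in $3B$ with score at least $a_j(2M)^{2/p}$ at price $4\theta$. We may intersect all its sets $A$ with $H$. Let $\lambda_0$ be its starting point.

**The detour.** Run $\mathcal T$, make a free jump to the vertices of $3B$, and continue with $\mathcal T_v$ from the vertex $v$ reached. The free jump is possible because every point of $3B$ is a convex combination of its vertices.

Conditionally on the first part and on $v$, each point of $H$ is missed by $\mathcal T_v$ with probability at least $1/2$. At price $2\theta$, the combined tour thus has score at least
$$
\mathbb E\big[\tfrac12\mu(U_{\mathcal T})-2\theta N_{\mathcal T}\big]+\mathbb E\phi(v)-sM
\ \ge\ \tfrac12a_j(2M)^{2/p}+\phi(\lambda_0)-2sM .
$$
Here we used $\mathbb Ev=\lambda_0$ and (11).

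By the definition of $\phi$, this score is at most $\phi(\lambda_0)$. Hence $a_j(2M)^{2/p}\le4sM$. Substituting the value of $s$ gives
$$
M\ge\frac14\Big(\frac{\kappa_p}{2^{p+2}}\Big)^{2/p}a_j\,\nu^{2/p}.
$$
If $c$ is strictly smaller than the constant on the right, some tour has score at least $a_{j+1}\nu^{2/p}$ at price $\theta_{j+1}$. $\square$

## Appendix C. Deferred proof of the lower bound

*Proof of Theorem 4.8.* We hide an independent sign near each of $m^p$ solutions. The oracle reveals a sign only rarely, as in Arjevani et al. (2023).

**Construction.** Fix a smooth function $\psi:\mathbb R^p\to\mathbb R$ with $\psi(z)=\langle e_1,z\rangle$ for $\|z\|\le1$ and $\psi(z)=0$ for $\|z\|\ge2$. Let $b=\max\|\nabla\psi\|$ and $\rho=(3b+4)\delta$. Enumerate the points of $4\rho\{1,\dots,m\}^p$ as $z_j$, and draw independent uniform signs $\sigma_j$. Define
$$
f(x)=3\varepsilon\rho\sum_j\sigma_j\,\psi\Big(\frac{x-z_j}\rho\Big),\qquad
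h_\lambda(x)=\frac\varepsilon\delta\Big(\frac12\|x\|^2-4\rho m\langle\lambda,x\rangle\Big),
$$
with $\Lambda=[-1,1]^p$ and initial point $0$.

The open balls of radius $2\rho$ about the $z_j$ are disjoint. Hence $\|\nabla f\|\le3b\varepsilon$ everywhere, and $\nabla f=3\varepsilon\sigma_je_1$ within distance $\rho$ of $z_j$. The initial gaps for $\lambda\in2\Lambda$ are $O(m^2\delta\varepsilon)$. Assumption 3.1 therefore holds for an integer $m\ge1$ of order $\sqrt{\Delta/(\delta\varepsilon)}$.

Let $\pi=(3b\varepsilon/G)^2\le1$. At $y$, the oracle returns $\nabla f(y)/\pi$ with probability $\pi$, and zero otherwise. It satisfies Assumption 3.2.

**A solution map determines all signs.** At $\lambda=z_j/(4\rho m)\in\Lambda$, we have $\nabla h_\lambda(x)=(\varepsilon/\delta)(x-z_j)$. Let $y$ be a $(\gamma,\delta,\varepsilon)$-PGSP with $\gamma\le\delta/\varepsilon$ and witness $g\in\partial_\delta f(y)$. The point $y^+=\operatorname{prox}_{\gamma h_\lambda}(y-\gamma g)$ satisfies
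$$
\|y^+-y\|\le\delta,\qquad\Big\|g+\frac\varepsilon\delta(y^+-z_j)\Big\|\le\varepsilon.\tag{12}
$$
It follows that $\|y-z_j\|\le(3b+2)\delta$. The ball of radius $\delta$ about $y$ is then within distance $\rho$ of $z_j$, so $g=3\varepsilon\sigma_je_1$. Now (12) gives $\sigma_j\langle e_1,y-z_j\rangle\le-\delta$. Thus $y$ determines $\sigma_j$.

**Counting queries.** A query is informative with probability $\pi$, and then reveals at most one sign. Suppose that the algorithm makes at most $m^p/(4\pi)$ queries. By Markov's inequality, fewer than $m^p$ are informative with probability at least $3/4$. In that case some sign remains uniform given the transcript. The algorithm therefore fails with probability at least $3/8>1/3$ on average over the signs, and hence for some fixed choice of them. Since $m^p/\pi$ has order $(\Delta/(\delta\varepsilon))^{p/2}G^2/\varepsilon^2$, the theorem follows. $\square$

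To obtain a weighted elastic net, let $a=4\rho m\varepsilon/\delta$ and use
$$
h_\lambda(x)=\frac{\varepsilon}{2\delta}\|x\|^2+\sum_i\lambda_i|\langle e_i,x\rangle|,\qquad\Lambda=[a,2a]^p .
$$
Subtract the known linear function $2a\langle\mathbf 1,x\rangle$ from $f$. Its gradient has norm at most $G/2$ when $\Delta\varepsilon\le c_p\delta G^2$. Assumption 3.2 then holds if this gradient is returned exactly and $\pi$ is multiplied by four. The initial gaps remain $O(m^2\delta\varepsilon)$.

At $\lambda=2a\mathbf 1-(\varepsilon/\delta)z_j$, the known part of the objective is $(\varepsilon/\delta)$-strongly convex with minimizer $z_j$. This forces $\|y^+-z_j\|\le(3b+1)\delta$, so $y^+$ lies in the open positive orthant. There (12) holds with $g$ denoting the hidden part of the witness, and the rest of the proof is unchanged.
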